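# The Price of Tractable Preference Query Design Is the Square Root of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

To personalize a generative model, a learner builds candidate outputs step by step and asks a user to compare them. There are exponentially many possible queries. We determine how much extra feedback is needed when the queries must be chosen in polynomial time. For every known Markov decision process with horizon $H$ and additive features, and any fixed number of options per query, we compute a design whose Fisher information, with $O(\sqrt H)$ times the budget, is as good as that of the best design. The guarantee concerns the true multinomial logit information at any given parameter. It covers whole-trajectory and truncated-trajectory feedback and the A-, V- and D-criteria. The factor does not depend on the dimension, the vocabulary or the curvature of the link. Under Gap-ETH it cannot be improved to $o(\sqrt H)$, even when prompts are built by picking one token per position. The lower bound also applies to the estimation error of all polynomial-time adaptive learners. Designs made of Markov policies can lose a factor $\Omega(H)$.

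## 1 Introduction

**Personalization from Preferences.** A prompt or a generated output is assembled in $H$ steps, so it is a trajectory of a Markov decision process (MDP). A user's taste can be modeled by a linear reward and learned from choices among $K$ trajectories. Every choice costs human time, which makes the selection of queries important.

**Query Selection via Experimental Design.** Schacht et al. (2025) cast this selection as optimal experimental design. They ask whether it can be statistically efficient and computationally tractable at once. Their algorithm, ED-PBRL, optimizes a concave function of state visitation measures. It replaces the choice probabilities by $1/K$, and it designs for comparisons of single states although the user compares partial trajectories. For additive features they show that partial trajectories give at least a quarter of the surrogate information of single states. This leaves open how far the result is from the *best* design for the feedback actually collected.

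> *How many more queries does a polynomial-time learner need than a learner with unlimited computation?*

The answer is a factor of order $\sqrt H$.

**Our contributions.**

- We give a polynomial-time $O(K^2\sqrt H)$-approximation to the true design problem, for arbitrary known stochastic dynamics (Theorem 5.1). The benchmark may coordinate its $K$ trajectories and use their entire history.
- In a local Bayesian model, the resulting static learner matches the error of the best adaptive learner up to a constant, using $O(K^2\sqrt H)$ times as many episodes. This holds on every instance and at every budget (Theorem 5.2).
- Under Gap-ETH, no polynomial-time design algorithm or adaptive learner achieves a factor $o(\sqrt H)$. Under ETH, the factor $\sqrt H$ is optimal up to logarithms (Theorem 6.1).
- Every choice of $K$ Markov policies, and hence every output of ED-PBRL, loses a factor $\Omega(H)$ on a simple instance (Proposition 4.2).

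## 2 Related Work

**Preference-Based Reinforcement Learning.** Optimistic and design-based methods (Pacchiano et al., 2021; Zhan et al., 2024) assume an oracle that maximizes a norm over pairs of policies. Wu and Sun (2024) and Schlaginhaufen et al. (2025) avoid this intractable step by randomized exploration. Their guarantees are worst-case bounds, polynomial in the dimension and in the inverse slope $\kappa$ of the link. We instead approximate a quadratic oracle over trajectory pairs, and compare with the optimum of the given instance.

**Optimal Experiment Design.** When information adds up over visited states, design in an MDP is a convex problem over visitation measures (Mutný et al., 2023, building on Hazan et al., 2019). The information in a trajectory comparison also depends on correlations between steps, which those measures do not record. Mutti et al. (2022) show that memory helps for a different exploration objective. Du et al. (2021) obtain tractability for combinatorial actions by restricting the support of the design. Lee and Oh (2026) study locally optimal multinomial logit design over an explicit list of items, using integer programming or a relaxation with instance-dependent error. We know of no earlier tight approximation ratio for trajectory design, and no matching lower bound on the queries of efficient learners.

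**Quadratic Maximization and Hardness.** Several of our tools have clear precedents.

- Following the direction of one summand comes from the $\sqrt k$-approximation for $k$-sparse PCA of Chan et al. (2015). We make it work in a stochastic MDP by recentering the features with a variance recursion. Mannor and Tsitsiklis (2011) study variance optimization for scalar returns.
- Storing a promised future value in the state is a standard device (Spear and Srivastava, 1987; McMahan, 2024). We combine it with a Doob transform.
- Our soundness proof adapts the agreement argument of Dinur and Manurangsi (2018, Section 2.2). Their result concerns general binary constraints. Here the objective must be a squared Euclidean norm, a restriction that Chan et al. identify as the main obstacle to strong hardness. We meet it with an embedding indexed by subspaces.

## 3 Problem Setting

### 3.1 Markov Decision Process

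The MDP has finitely many states and actions, a start state $s_0$, known transitions and horizon $H\ge2$. Features satisfy $\phi(s,a)\in\mathbb R^d$ and $\|\phi(s,a)\|\le1$. All data are rational and listed explicitly. As in the truncated-trajectory theorem of Schacht et al., features are additive: the prefix of length $h$ has feature
$$\psi_h=\sum_{j\le h}\phi(s_{j-1},a_j).$$
In a *prompt MDP*, the state is only the position, and the action picks a token from that position's vocabulary.

### 3.2 Latent Reward and Preference Feedback

An episode produces at most $K$ trajectories. At each time $h$ in a given set $\mathcal H\subseteq[H]$, the user picks prefix $k$ with probability $p_h^k\propto\exp(\theta^\top\psi_h^k)$, using fresh randomness. Truncated-trajectory feedback is $\mathcal H=[H]$, and whole-trajectory feedback is $\mathcal H=\{H\}$. We write $L=|\mathcal H|$, and $\sigma$ for the logistic function.

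### 3.3 Interaction Protocol

A *design* $\pi$ is a randomized controller that advances the trajectories together. It chooses their actions from their joint history. Given the actions, the transitions are independent. In a deterministic MDP, a design is any distribution over tuples of trajectories. A *pair design* uses two trajectories. The expected Fisher information of one episode is
$$I(\pi,\theta)=\mathbb E_\pi\sum_{h\in\mathcal H}\operatorname{Cov}_{k\sim p_h}(\psi_h^k).$$
A *static* learner repeats one design. An *adaptive* learner may base every action on all earlier feedback.

### 3.4 Estimation

Optimal designs depend on the parameter, so we measure error near a given nominal value $\theta_0$. Fix $0<\rho\le1/(2dH^2)$ and put $\lambda=\rho^{-2}$. The coordinates of $\theta-\theta_0$ are independent, with density $\rho^{-1}\cos^2(\pi x/(2\rho))$ on $[-\rho,\rho]$.

For $V\succeq0$ with $\operatorname{tr}V=1$, the *risk* of a learner is $\mathbb E\|\hat\theta-\theta\|_V^2$. Let $R^*(T)$ be the infimum of the risk over all adaptive learners with $T$ episodes and unlimited computation.

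## 4 Optimal Experimental Design over Trajectories

### 4.1 Fisher Information and Estimation Error

Information controls the risk from both sides. All proofs are in the appendix.

**Lemma 4.1.**

(a) $R^*(T)\ge\frac1{10}\inf_\pi\operatorname{tr}\big[V(\lambda I_d+T\,I(\pi,\theta_0))^{-1}\big]$.

(b) From $N$ episodes of a pair design $\pi$, a polynomial-time estimator has risk at most $10\operatorname{tr}\big[V(\lambda I_d+\frac N2I(\pi,\theta_0))^{-1}\big]$.

The design problem is therefore to maximize $F(\lambda I_d+T\,I(\pi,\theta))$ for a criterion $F$. In this problem we allow any $\lambda>0$.

We call $F$ *admissible* if it is concave and monotone in the Loewner order, and its gradient on $\{A\succeq\lambda I_d\}$ is efficiently computable, with norm and Lipschitz constant polynomial in $d$ and $1/\lambda$. Examples are the D-criterion $\log\det A$, the V-criterion $-\operatorname{tr}(VA^{-1})$, and the A-criterion, where $V=I_d/d$.

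### 4.2 The Limit of Markov Policies

**Proposition 4.2.** Let $\mathcal H=[H]$ or $\{H\}$. There are a prompt MDP and a pair design $\pi^*$ such that every design $\pi$ consisting of $K$ Markov policies satisfies
$$\operatorname{tr}I(\pi,0)^{-1}\ge\frac H{12}\operatorname{tr}I(\pi^*,0)^{-1}.$$
The left side is infinite when $I(\pi,0)$ is singular.

### 4.3 Reformulation as a Second-Moment Problem

A *controlled process* is a layered graph with layers $0,\dots,H$ and root $z_0$. An edge $e$ has a head $z_e$ and a vector $v_e$. At a node $z$, a policy chooses the distribution of the next edge from a polytope $\mathcal P_z$, described by a linear program. Policies may depend on the whole history. Since $\mathcal P_z$ is convex, private randomness does not enlarge the set of laws of edge sequences.

Let $X_h=v_{e_1}+\dots+v_{e_h}$. In the next two lemmas, $\|x\|^2=x^\top Wx$ for a given $W\succeq0$. We assume $\|v_e\|\le2$ and $0<\eta\le1$.

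**Lemma 4.3 (Second moments).** In time polynomial in the input size and $1/\eta$, one can compute a policy $\hat\pi$ such that every policy $\pi$ satisfies
$$\mathbb E_{\hat\pi}\|X_H\|^2\ge\frac{\mathbb E_\pi\|X_H\|^2}{10\sqrt H}-\eta.$$
The policy $\hat\pi$ uses only the current node and one stored edge.

Logistic feedback attaches a weight to each prefix, and that weight depends on the path. The weights cost nothing in the approximation ratio.

**Lemma 4.4 (Weighted prefixes).** Given weights $w(z)\in[0,1]$, let $J_w(\pi)=\mathbb E_\pi\sum_{h=0}^Hw(z_h)\|X_h\|^2$. In time polynomial in the input size and $1/\eta$, one can compute a policy $\hat\pi$ with polynomially many memory states such that every policy $\pi$ satisfies
$$J_w(\hat\pi)\ge\frac{J_w(\pi)}{10\sqrt H}-\eta.$$

## 5 The Algorithm and Guarantees

> **Algorithm 1 (Conceptual Overview)**
>
> **Input:** the MDP, features, feedback times, nominal parameter, criterion and budget.
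>
> **Phase 1: Compute the design.** Build the process that tracks two trajectories and their rounded reward difference. Run Frank–Wolfe over information matrices, using Lemma 4.4 for each linear step.
>
> **Phase 2: Collect feedback.** In each episode, draw one policy from the Frank–Wolfe mixture and follow it to the end.
>
> **Phase 3: Estimate.** Apply the estimator of Lemma 4.1(b).

The mixture must be sampled once per episode. Converting it to Markov policies by marginalization would expose it to Proposition 4.2.

**Theorem 5.1 (Design).** Let $F$ be admissible and let $\alpha=45K(K-1)\sqrt H$. Given any rational $\theta$, one can compute a pair design $\hat\pi$ such that every design $\pi$ with at most $K$ trajectories satisfies
$$F\big(\lambda I_d+\alpha T\,I(\hat\pi,\theta)\big)\ \ge\ F\big(\lambda I_d+T\,I(\pi,\theta)\big)-\varepsilon.\tag{1}$$
The time to compute and sample $\hat\pi$ is polynomial in the input size, $K$, $\|\theta\|$, $T$, $1/\lambda$ and $1/\varepsilon$.

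**Theorem 5.2 (Learning).** In the model of Section 3.4, for every instance and every $T$, Algorithm 1 has risk at most $200\,R^*(T)$ after $\lceil90K(K-1)\sqrt H\,T\rceil$ episodes. Its running time is polynomial in the input size, $K$, $\|\theta_0\|$, $T$ and $1/\rho$.

## 6 A Matching Lower Bound

*Gap-3SAT* with constants $\gamma,\Delta$ is the following problem. The input is a 3-CNF formula on $n$ variables, each occurring in between $1$ and $\Delta$ clauses. One must distinguish satisfiable formulas (YES) from those for which every assignment violates at least a $\gamma$ fraction of the clauses (NO). We may assume that each clause has three distinct variables: padding short clauses with fresh variables in all sign patterns changes only the constants.

We use two standard hypotheses, both for randomized algorithms.

- **Gap-ETH** states that, for some constants $\gamma,\Delta,\delta>0$, Gap-3SAT has no algorithm with running time $O(2^{\delta n})$.
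- **ETH** makes the same statement about exact 3SAT. By the quasi-linear PCP theorem (Ben-Sasson and Sudan, 2008; Dinur, 2007), it implies that for some constants $\gamma,\Delta,c_0$, Gap-3SAT has no algorithm with running time $2^{n/\log^{c_0}n}$.

See Dinur and Manurangsi (2018, Theorem 6 and Conjecture 7) for the PCP theorem and Gap-ETH in this form.

A learner is *$\alpha$-competitive* if there is a constant $C\ge1$ such that, given an instance and $T$, it uses at most $\alpha(H)T$ episodes and has risk at most $C\,R^*(T)$.

**Theorem 6.1.** Fix $K\ge2$, and let $\mathcal H=[H]$ or $\{H\}$. Assume Gap-ETH, and let $\alpha(H)=o(\sqrt H)$. The following hold already for prompt MDPs.

(a) No polynomial-time adaptive learner is $\alpha$-competitive, even for $\theta_0=0$, $V=I_d/d$ and $\rho=1/(2dH^2)$.

(b) No polynomial-time algorithm outputs an efficiently samplable design satisfying (1) with factor $\alpha(H)$. This holds at $\theta=0$, for both the A-criterion and the D-criterion.

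Under ETH, both statements hold for $\alpha(H)=\sqrt H/\log^cH$, where $c$ is an absolute constant.

In these instances, finding the best prompt for a known reward is trivial, and the likelihood is log-concave. The difficulty lies in finding informative queries. The proof rests on the following construction.

**Lemma 6.2 (Vector gap).** Let $q$ be prime, let $H=q^{2j}$ with $j\ge1$, and suppose $qH\le n^{1/7}$. A randomized algorithm with running time $2^{O(n/q)}$ maps a Gap-3SAT instance to nonempty sets $\mathcal V_1,\dots,\mathcal V_H$ of nonnegative rational unit vectors. With probability $1-o(1)$:

- In the YES case, some choice of $v_i\in\mathcal V_i$ has $\|v_1+\dots+v_h\|^2\ge h^2/\sqrt H$ for all $h$.
- In the NO case, every choice has $\|v_1+\dots+v_H\|^2\le BH$, where $B=O_\gamma(q^{14})$.

## 7 Conclusion

For a fixed number of options per query, and assuming Gap-ETH, requiring polynomial time costs a factor of order $\sqrt H$ in preference queries. Markov exploration policies can lose $\Omega(H)$. Mixtures of policies with polynomially many memory states attain the optimal order.

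The results assume additive features and an explicitly given MDP. The design guarantee holds at every parameter, but the learning guarantee is local and does not include the cost of finding $\theta_0$. The hard instances have vocabularies and dimension much larger than $H$. We have not determined the best dependence on $K$.

## Impact Statement

This work is theoretical. It bounds the human effort needed to estimate a preference model. It does not address whether informative queries are appropriate to show to users.

## A Appendix: Proofs of the Design Guarantees

### A.1 Proof of Lemma 4.3

Write $J(\pi)=\mathbb E_\pi\|X_H\|^2$. Inner products are taken with respect to $W$. Any additive reward can be maximized over all policies by backward induction, with one linear program per node, and the maximizer is Markov.

**Step 1: A reference policy.** We construct a Markov policy $\pi_0$ backwards. Let $f(z)$ be the mean of the remaining sum from $z$ under $\pi_0$, and let $U(z)$ be its expected squared distance from that mean. Both vanish in layer $H$.

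At an earlier node $z$, put $b_e=v_e+f(z_e)$ and consider the concave function
$$\Psi(p)=\sum_ep_e\big(U(z_e)+\|b_e\|^2\big)-\Big\|\sum_ep_eb_e\Big\|^2,\qquad p\in\mathcal P_z.$$
Since $\|b_e\|\le2H$, its curvature constant is $O(H^2)$. Frank–Wolfe with curvature constant $C_f$ finds an iterate with duality gap $O(C_f/n)$ within $n$ steps (Jaggi, 2013, Theorem 2). So $O(H^3/\eta)$ steps give a $p$ with
$$\nabla\Psi(p)^\top(p'-p)\le\eta/H\qquad\text{for all }p'\in\mathcal P_z.$$

Let $\pi_0$ play this $p$. Then $f(z)=\sum_ep_eb_e$, and $U(z)=\Psi(p)$ by the law of total variance. Define the centered vector
$$u_e=v_e+f(z_e)-f(z).$$
Expanding the square gives $\Psi(p)+\nabla\Psi(p)^\top(p'-p)=\sum_ep'_e(U(z_e)+\|u_e\|^2)$. Hence
$$\sum_ep'_e\big(U(z_e)+\|u_e\|^2\big)\le U(z)+\eta/H\qquad\text{for all }p'\in\mathcal P_z.$$
Summing over the layers shows that *every* policy $\pi$ satisfies
$$\mathbb E_\pi\sum_{h=1}^H\|u_{e_h}\|^2\le S:=U(z_0)+\eta.\tag{2}$$
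We also have $X_H=f(z_0)+\sum_hu_{e_h}$ and $J(\pi_0)=\|f(z_0)\|^2+U(z_0)$.

**Step 2: Following one edge.** For an edge $e$ entering layer $h$ with $\|u_e\|>0$, let
$$g(e)=\frac1{\|u_e\|}\max_\pi\ \mathbb E_\pi\Big[\sum_{l>h}\langle u_e,u_{e_l}\rangle\ \Big|\ \text{start at }z_e\Big],$$
and let $\pi^e$ be a Markov maximizer. If $\|u_e\|=0$, put $g(e)=0$ and $\pi^e=\pi_0$. The centered vectors have mean zero under $\pi_0$, so $g(e)\ge0$.

Compute $G=\max_h\max_\pi\mathbb E_\pi\,g(e_h)^2$, together with a maximizing layer $h^*$ and Markov policy. Define two policies that follow this policy through step $h^*$. Afterwards, $\pi_1$ follows $\pi^{e_{h^*}}$ and $\pi_2$ follows $\pi_0$.

Given the first $h^*$ edges, the conditional means of $X_H$ under $\pi_1$ and $\pi_2$ are at distance at least $g(e_{h^*})$. Jensen's inequality and $\|a\|^2+\|b\|^2\ge\|a-b\|^2/2$ give
$$J(\pi_1)+J(\pi_2)\ge G/2.$$
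Return the best of $\pi_0,\pi_1,\pi_2$ as $\hat\pi$, and put $M=J(\hat\pi)+\eta$. Then $G\le4M$ and $\|f(z_0)\|^2+S\le M$.

**Step 3: Comparison with any policy.** Conditioning on the first $h$ edges gives
$$\mathbb E_\pi\Big\langle u_{e_h},\sum_{l>h}u_{e_l}\Big\rangle\le\mathbb E_\pi\big[\|u_{e_h}\|\,g(e_h)\big].$$
By (2) and Cauchy–Schwarz, $\mathbb E_\pi\|\sum_hu_{e_h}\|^2\le S+2\sqrt{SHG}$. Therefore
$$J(\pi)\le2\|f(z_0)\|^2+2S+4\sqrt{SHG}\le2M+8\sqrt H\,M\le10\sqrt H\,M.$$

Every distribution used is a convex combination of polynomially many basic solutions, with coefficients given by the step sizes $2/(n+2)$. It therefore has polynomial bit length. So do $f$, $U$, $g^2$ and the three values $J(\pi_i)$, which are obtained from moments in layered Markov chains of polynomial size. ∎

### A.2 Proof of Lemma 4.4

**Step 1: Promising the remaining weight.** Let $\delta=\eta/(8(H+1)^3)$. We use nodes $(z,m)$, where the *promise* $m$ is a positive multiple of $\delta$ that is at most $2(H+1)$. Feasible nodes are defined backwards.

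In layer $H$, put $\tilde w=m$, and call $(z,m)$ feasible if $w(z)\le\tilde w\le w(z)+\delta$.

At an earlier node, an *action* is a distribution $\xi$ on pairs $(e,m')$ with $(z_e,m')$ feasible. Its $e$-marginal must lie in $\mathcal P_z$, and it must satisfy
$$\tilde w:=m-\sum_{e,m'}\xi(e,m')\,m'\ \in\ [w(z),\,w(z)+\delta].\tag{3}$$
The node is feasible if an action exists. All these constraints are linear in $\xi$.

A policy of this promise process can be run in the original process: draw $e$ from the marginal, then draw $m'$ given $e$. Its value $\tilde J=\mathbb E\sum_h\tilde w_h\|X_h\|^2$ satisfies
$$J_w\le\tilde J\le J_w+4H^2(H+1)\delta\le J_w+\eta/2.\tag{4}$$

Conversely, every original policy $\pi$ arises in this way. Working backwards, give each history the smallest multiple of $\delta$ strictly above $w(z)$ plus the expected next promise under $\pi$. In layer $H$, the second term is zero. These promises satisfy (3) and are at most $(H+1)(1+\delta)$.

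**Step 2: Turning weights into probabilities.** Fix a feasible initial promise $m_0$. Define a new controlled process in which the action $\xi$ at $(z,m)$

- takes the edge $(e,m')$, with vector $v_e$, with probability $\xi(e,m')m'/m$;
- stops with probability $\tilde w/m$.

By (3), these probabilities sum to one. After stopping, the process follows edges with zero vectors. In layer $H$ it always stops, in agreement with $\tilde w=m$.

The map from $\xi$ to these probabilities is affine and injective. So the new action sets are polytopes, and the policies of the two processes correspond.

Consider a history of length $h$ that has probability $P$ in the promise process. The new process follows this history and then stops with probability
$$P\cdot\frac{m_1}{m_0}\cdots\frac{m_h}{m_{h-1}}\cdot\frac{\tilde w_h}{m_h}=\frac{P\,\tilde w_h}{m_0}.$$
Thus $\tilde J=m_0\,\mathbb E^{\rm new}\|X_H\|^2$ for every policy.

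**Step 3: Solving the new process.** For each feasible $m_0$, apply Lemma 4.3 with accuracy $\eta/(4(H+1))$. Keep the policy with the largest $\tilde J$. By the converse in Step 1, it satisfies $\tilde J\ge J_w(\pi)/(10\sqrt H)-\eta/2$ for every $\pi$. Now apply (4). The policy's memory consists of the promise and one edge of the new process. ∎

### A.3 Proof of Theorem 5.1

**Step 1: Pairs suffice.** We have
$$\operatorname{Cov}_{k\sim p}(\psi^k)=\sum_{k<l}p^kp^l(\psi^k-\psi^l)(\psi^k-\psi^l)^\top,$$
and
$$p^kp^l\le\frac{p^kp^l}{(p^k+p^l)^2}=\sigma'\big(\theta^\top(\psi^k-\psi^l)\big).$$
Given $\pi$, let $\pi^{(2)}$ choose a uniformly random pair of its trajectories and simulate the others privately. This is a pair design, and
$$I(\pi,\theta)\preceq\tbinom K2\,I(\pi^{(2)},\theta).\tag{5}$$

**Step 2: Tracking the reward difference.** Round each $\theta^\top\phi(s,a)$ to the nearest multiple of $1/H$. Form a controlled process whose nodes record the time, the two states, and the difference $\Gamma$ of their accumulated rounded rewards. There are $O(H^2(\|\theta\|+1))$ values of $\Gamma$.

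An edge records both actions and both next states. It carries the vector $\phi(s,a)-\phi(s',a')$. The polytope at a node consists of the edge distributions obtained by randomizing the pair of actions. The policies of this process are exactly the pair designs, and $X_h=\psi^1_h-\psi^2_h$.

Always $|\Gamma_h-\theta^\top X_h|\le1$. Since $|(\log\sigma')'|\le1$, a rational approximation $w(z_h)\le1$ of $\sigma'(\Gamma_h)$ is within a factor $3$ of $\sigma'(\theta^\top X_h)$. Use this weight when $h\in\mathcal H$, and weight zero otherwise. The matrix $\bar I(\pi)=\mathbb E_\pi\sum_hw(z_h)X_hX_h^\top$ then satisfies
$$\tfrac13\bar I(\pi)\preceq I(\pi,\theta)\preceq3\bar I(\pi).\tag{6}$$
For a policy with polynomially many memory states, we compute $\bar I$ by propagating the moments of $X_h$ of orders zero, one and two.

**Step 3: Frank–Wolfe.** Put $\Phi(Y)=F(\lambda I_d+Y)$ and $c=30\binom K2\sqrt H\,T$. We maintain a mixture $\pi_n$, starting from any Markov pair design, and set $Y_n=c\bar I(\pi_n)$.

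The gradient $W=\nabla\Phi(Y_n)$ is positive semidefinite and polynomially bounded. Rescale it and apply Lemma 4.4 with inverse-polynomial accuracy. By (5) and (6), the returned policy $\pi'_n$ satisfies
$$\operatorname{tr}\big[W\,c\bar I(\pi'_n)\big]\ge\operatorname{tr}\big[W\,T\,I(\pi,\theta)\big]-\varepsilon/2\qquad\text{for every design }\pi.$$

Let $\pi_{n+1}$ draw $\pi'_n$ with probability $\beta_n=2/(n+2)$, and $\pi_n$ otherwise. Put $D_n=\Phi(T\,I(\pi,\theta))-\Phi(Y_n)-\varepsilon/2$. Concavity and smoothness give
$$D_{n+1}\le(1-\beta_n)D_n+\beta_n^2C_\Phi/2,$$
where the curvature constant $C_\Phi$ is polynomially bounded. By induction, $D_n\le2C_\Phi/(n+2)$ for $n\ge1$. Stop when this bound is at most $\varepsilon/2$.

Finally, (6) gives $Y_n\preceq3c\,I(\pi_n,\theta)=\alpha T\,I(\pi_n,\theta)$. Monotonicity of $F$ yields (1). ∎

### A.4 Proof of Proposition 4.2

Let $d=2KH$, and let every position offer the signed standard basis vectors. The design $\pi^*$ draws a uniformly random basis vector $b$ and compares $(b,\dots,b)$ with $(-b,\dots,-b)$. Then
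$$I(\pi^*,0)=\frac1d\sum_{h\in\mathcal H}h^2\,I_d\succeq\frac{LH^2}{3d}I_d,$$
so $\operatorname{tr}I(\pi^*,0)^{-1}\le3d^2/(LH^2)$.

A Markov policy draws its tokens independently, so $\operatorname{tr}\operatorname{Cov}(\psi_h^k)\le H$. Let $E$ be the orthogonal complement of the at most $KH$ means $\mathbb E\psi_h^k$. Then $\dim E\ge d/2$. Since
$$I(\pi,0)\preceq\sum_{h\in\mathcal H}\frac1K\sum_k\mathbb E\,\psi_h^k(\psi_h^k)^\top,$$
the compression of $I(\pi,0)$ to $E$ has trace at most $LH$. Cauchy–Schwarz gives $\operatorname{tr}I(\pi,0)^{-1}\ge(d/2)^2/(LH)$. ∎

## B Appendix: Proofs of the Statistical Guarantees

Put $\nu=1/(2\sqrt d)$. Every difference $x$ of two prefix features satisfies
$$|x^\top(\theta-\theta_0)|\le2H\rho\sqrt d\le\nu.$$
Note that $\exp(\nu)\le2$ and $\exp(\nu)-1\le2\nu$.

### B.1 Proof of Lemma 4.1(a)

The prior density vanishes on the boundary of its support, and its Fisher information is $\pi^2\lambda I_d\preceq10\lambda I_d$. The matrix van Trees inequality (see Gill and Levit, 1995) therefore gives
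$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq(\mathcal I+10\lambda I_d)^{-1}.\tag{7}$$
Here $\mathcal I$ is the Fisher information of the transcript, averaged over the prior. The scores of successive labels are martingale differences, so
$$\mathcal I=\mathbb E\sum_{t\le T}\sum_{h\in\mathcal H}\operatorname{Cov}_{k\sim p_{t,h}}(\psi^k_{t,h}).$$

Each choice probability at $\theta$ is at most twice its value at $\theta_0$. A covariance matrix is dominated by the second moment about any point. So each covariance at $\theta$ is at most twice the corresponding covariance at $\theta_0$.

Let $\pi$ be the design that draws $\theta$ from the prior, simulates the learner and its labels privately, and plays a uniformly random one of its episodes. Then $\mathcal I\preceq2T\,I(\pi,\theta_0)$. Substitute this into (7). ∎

### B.2 Proof of Lemma 4.1(b)

**Step 1: The estimator.** The data are pairs $(x,y)$ with $y\sim\mathrm{Bernoulli}(\sigma(x^\top\theta))$. Let $\sigma_x$ equal $\sigma$ within distance $\nu$ of $x^\top\theta_0$, and extend it by its tangent lines outside that interval. Define $\hat\theta$ by
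$$\sum x\big(y-\sigma_x(x^\top\hat\theta)\big)=\lambda(\hat\theta-\theta_0).$$
This is the stationarity condition of a smooth, strongly convex function with polynomial condition number.

**Step 2: Error given the queries.** Put
$$A=\lambda I_d+\sum\sigma'(x^\top\theta_0)xx^\top,\qquad g=\sum x\big(y-\sigma(x^\top\theta)\big)-\lambda(\theta-\theta_0).$$
The queries are independent of $\theta$. Conditionally on them, the two terms of $g$ are uncorrelated. Since $\lambda^2\rho^2=\lambda$, we get $\mathbb E\,gg^\top\preceq2A$.

Taking secant slopes of $\sigma_x$ gives $g=A'(\hat\theta-\theta)$ for a symmetric matrix with $\exp(-\nu)A\preceq A'\preceq\exp(\nu)A$. Thus
$$\hat\theta-\theta=A^{-1}g+A^{-1/2}EA^{-1/2}g,\qquad\|E\|_{\rm op}\le2\nu.$$
Write $\tau=\operatorname{tr}(VA^{-1})$. The first term has mean squared $V$-norm at most $2\tau$. The second has mean squared $V$-norm at most
$$\tau\cdot4\nu^2\cdot\mathbb E\,g^\top A^{-1}g\le\tau\cdot4\nu^2\cdot2d=2\tau.$$
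The conditional risk is therefore at most $8\tau$.

**Step 3: Averaging over the queries.** Each episode adds to $A$ an independent matrix $Y$ with mean $I(\pi,\theta_0)$ and $0\preceq Y\preceq H^3I_d\preceq\lambda I_d$. For a random matrix $0\preceq Z\preceq I_d$,
$$\mathbb E(I_d+Z)^{-1}\preceq I_d-\tfrac12\mathbb EZ\preceq(I_d+\tfrac12\mathbb EZ)^{-1}.$$
By congruence, $\mathbb E(Q+Y)^{-1}\preceq(Q+\frac12\mathbb EY)^{-1}$ for every fixed $Q\succeq\lambda I_d$. Replacing the episodes one at a time gives
$$\mathbb EA^{-1}\preceq\big(\lambda I_d+\tfrac N2I(\pi,\theta_0)\big)^{-1}.$$
The slack between the constants $8$ and $10$ absorbs the numerical error in computing $\hat\theta$. ∎

### B.3 Proof of Theorem 5.2

Every design has $I(\pi,\theta_0)\preceq H^3I_d$. So the infimum in Lemma 4.1(a) is at least $\varepsilon:=1/(\lambda+TH^3)$. Apply Theorem 5.1 at $\theta_0$, with this $\varepsilon$ and the V-criterion. Together with Lemma 4.1(a), it gives
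$$\operatorname{tr}\big[V(\lambda I_d+\alpha T\,I(\hat\pi,\theta_0))^{-1}\big]\le20R^*(T).$$
Now use Lemma 4.1(b) with $N=\lceil2\alpha T\rceil$. ∎

## C Appendix: Proof of the Lower Bound

### C.1 Proof of Lemma 6.2

We repeatedly use one consequence of Chebyshev's inequality.

> **(∗)** If $k$ events are pairwise independent and each has probability $p$, then the probability that none occurs is at most $1/(kp)$.

**Step 1: Placing the variables.** Let $\Omega=\mathbb F_q^{2j+1}$, so that $|\Omega|=qH$. Place each variable at an independent uniform point of $\Omega$. Each clause then lands on a uniform triple in $\Omega^3$.

A clause shares variables with at most $3\Delta$ clauses. Chebyshev's inequality and a union bound show that, with probability $1-O(|\Omega|^6/n)=1-o(1)$:

- each point holds at most $2n/|\Omega|$ variables;
- each triple holds at most a $2/|\Omega|^3$ fraction of the clauses.

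The algorithm checks these conditions and stops if they fail. Assume that they hold.

**Step 2: The vectors.** Choose $H$ distinct hyperplanes $P_1,\dots,P_H$ through the origin. There are $(q^{2j+1}-1)/(q-1)\ge H$ to choose from. Each has $H$ points, and any two share $H/q$ points.

A *label* $\omega$ for $i$ is an assignment to the variables placed in $P_i$ that satisfies every clause placed in $P_i^3$. There are at most $2^{2n/q}$ labels. If some $i$ has none, the formula is unsatisfiable, and we output $H$ singletons containing distinct basis vectors.

Otherwise, $\mathcal V_i$ contains the following vector for each label $\omega$:
$$v_{i,\omega}=H^{-j/2}\sum_{y\in P_i^j}\mathbf e\big[y,\ \omega|_{\operatorname{span}y}\big].$$
The $\mathbf e[\cdot]$ are standard basis vectors. Each is indexed by a $j$-tuple of points and an assignment to the variables placed in their span. We keep only the coordinates that occur. The vectors $v_{i,\omega}$ are rational, nonnegative and of unit length. Since $H^j=2^{O(\log^2n)}$, the construction takes time $2^{O(n/q)}$.

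For $i\ne i'$, the identity $q^{-j}=H^{-1/2}$ gives
$$\langle v_{i,\omega},v_{i',\omega'}\rangle=\frac1{\sqrt H}\ \Pr_{y\in(P_i\cap P_{i'})^j}\big[\omega\text{ and }\omega'\text{ agree on }\operatorname{span}y\big].\tag{8}$$
For the restrictions of one satisfying assignment, all these probabilities equal one. This proves the YES case.

**Step 3: Disagreeing labels are nearly orthogonal.** Consider the NO case, and fix labels $\omega_1,\dots,\omega_H$. Set
$$r=\lceil8q^3/\gamma\rceil,\qquad t=\lceil12r^2q/\gamma\rceil,\qquad\zeta=\frac q{2t^2}.$$
Let $\mu$ be the uniform measure on $\Omega$. Let $D_{ii'}\subseteq P_i\cap P_{i'}$ be the set of points holding a variable on which $\omega_i$ and $\omega_{i'}$ differ. Join distinct $i,i'$ by an edge if $\mu(D_{ii'})\le\zeta$.

If $i$ and $i'$ are not adjacent, then $D_{ii'}$ has density above $\zeta q^2$ in $P_i\cap P_{i'}$. The $q^{j-1}$ points $y_1+c_2y_2+\dots+c_jy_j$, with $c_l\in\mathbb F_q$, are pairwise independent and uniform in that subspace. By (∗) and (8),
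$$\langle v_{i,\omega_i},v_{i',\omega_{i'}}\rangle\le\frac1{\sqrt H}\cdot\frac1{\zeta q^{j+1}}=\frac{2t^2}{q^2H}\le\frac{t^2}{2H}.\tag{9}$$

**Step 4: Too much agreement would nearly satisfy the formula.** Call distinct $i,i'$ *linked* if they have $t$ distinct common neighbors $k_1,\dots,k_t$. In that case, a point of $D_{ii'}\cap P_{k_l}$ lies in $D_{ik_l}\cup D_{i'k_l}$. The events $y\in P_{k_l}$ are pairwise independent, each with probability $1/q$. So (∗) gives
$$\mu(D_{ii'})\le2t\zeta+q/t=2q/t.$$

Suppose that some $r$ indices are pairwise linked. The union $D$ of their disagreement sets has $\mu(D)\le r^2q/t\le\gamma/12$. Give each variable its value under any one of these $r$ labels that covers it, and give uncovered variables arbitrary values.

A clause is satisfied if its triple avoids $D$ and lies in $P_i^3$ for one of the $r$ indices. For a uniform triple, the events of lying in $P_i^3$ are pairwise independent, each with probability $q^{-3}$. By (∗), the fraction of remaining triples is at most
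$$3\mu(D)+q^3/r\le3\gamma/8.$$
By Step 1, they hold at most a $3\gamma/4$ fraction of the clauses. This contradicts the NO case. Hence no $r$ indices are pairwise linked.

**Step 5: Counting edges.** Consider a vertex $k$ of degree $d_k\ge r$. Every $r$-subset of its neighbors contains an unlinked pair. By averaging, at least a $1/r^2$ fraction of the ordered pairs of distinct neighbors are unlinked. An unlinked pair has fewer than $t$ common neighbors. Adding the vertices of degree below $r$, we get
$$\sum_kd_k(d_k-1)\le r^2tH^2+r^2H\le2r^2tH^2.$$
By convexity, the average degree is at most $1+r\sqrt{2tH}\le t\sqrt H$.

Use (8) for adjacent pairs and (9) for the others:
$$\Big\|\sum_iv_{i,\omega_i}\Big\|^2\le H+\frac{H\cdot t\sqrt H}{\sqrt H}+H^2\cdot\frac{t^2}{2H}\le t^2H.$$
Take $B=t^2=O_\gamma(q^{14})$. ∎

### C.2 Proof of Theorem 6.1

**Step 1: Spreading the information over all directions.** Pad the vectors of Lemma 6.2 to a dimension $D=2^\ell$, and index the coordinates by $\mathbb F_2^\ell$. For $g=(a,c)\in\mathbb F_2^\ell\times\mathbb F_2^\ell$, define the orthogonal map
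$$(U_gx)_i=(-1)^{a\cdot i}x_{i+c}.$$
Averaging $U_gxx^\top U_g^\top$ over $a$ removes the off-diagonal entries. Averaging over $c$ then equalizes the diagonal. The result is $\|x\|^2I_D/D$.

For every power of four $D'$, the Kerdock construction gives $D'/2+1$ explicit rational orthonormal bases of $\mathbb R^{D'}$, such that vectors from different bases have inner product $\pm1/\sqrt{D'}$ (Calderbank et al., 1997). Take the least such $D'\ge\max(2D^2,H^2)$. Assign a different basis $\mathcal B_g$ to each $g$, and put $d=DD'$.

Define a prompt MDP in which position $i$ offers the zero vector and all tokens
$$b\otimes U_gv,\qquad g\text{ arbitrary},\quad b\in\mathcal B_g,\quad v\in\mathcal V_i.$$
Its size is $2^{O(n/q)}$. Call a prefix *long* if $\|\psi\|^2>2BH$.

*In the NO case, no prefix is long.* Group the nonzero tokens of a prefix by $(g,b)$. Within a group, inner products equal those of the original vectors. All original inner products are nonnegative, so the within-group terms total at most $BH$. Tokens in different groups have inner product at most $1/H$. Hence $\|\psi\|^2\le BH+H\le2BH$.

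*In the YES case, there is an informative design.* Let $\pi^*$ draw $g$ and $b\in\mathcal B_g$ uniformly. It compares the prompt $(b\otimes U_gv_i)_{i\le H}$, built from the vectors in Lemma 6.2, with the zero prompt. At least half of the feedback times are at least $H/2$, so
$$I(\pi^*,0)=\frac1{4d}\sum_{h\in\mathcal H}\|v_1+\dots+v_h\|^2\,I_d\succeq\frac{LH^{3/2}}{32d}I_d.\tag{10}$$

**Step 2: A competitive learner finds a long prefix.** Consider an $\alpha$-competitive learner with constant $C$, and suppose that
$$\alpha(H)\le\frac{\sqrt H}{30000\,CB}.\tag{11}$$
Run it with $T=\lfloor15000\,Cd\lambda/(LH^{3/2})\rfloor$, which is polynomial in the instance size. Note that $d\lambda\ge LH^{3/2}$. In the YES case, (10) and Lemma 4.1(b) give
$$R^*(T)\le\frac{640\,d}{TLH^{3/2}}\le\frac{\rho^2}{22C}.$$
So the learner's risk is at most $\rho^2/22$.

Modify the learner as follows. As soon as it generates a long prefix, and before it receives feedback on that prefix, it halts and outputs $0$. Each label it receives then contributes at most $2BH$ to the trace of the information. By (11),
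$$\operatorname{tr}\mathcal I\le\alpha T\cdot L\cdot2BH\le d\lambda.$$
By (7) and the inequality $\operatorname{tr}A^{-1}\ge d^2/\operatorname{tr}A$, the modified learner has risk at least $\rho^2/11$.

When it halts early, its loss is $\|\theta\|^2/d\le\rho^2$. Otherwise its output is that of the original learner. Therefore
$$\frac{\rho^2}{11}\le\frac{\rho^2}{22}+\rho^2\Pr[\text{a long prefix is generated}].$$
In the YES case, a long prefix thus appears with probability at least $1/22$.

We can sample $\theta$ and the labels in polynomial time, up to negligible total variation error. A constant number of simulated runs then decides Gap-3SAT: accept if a long prefix appears.

**Step 3: A good design also finds one.** Take $\theta=0$, $\lambda=1$ and $T=32d$. In the YES case, (10) gives
$$I_d+T\,I(\pi^*,0)\succeq(1+LH^{3/2})I_d.$$
Suppose $\hat\pi$ satisfies (1) for the A- or D-criterion, with $\varepsilon$ a sufficiently small inverse polynomial in $H$. The arithmetic mean of the eigenvalues is at least their harmonic and geometric means. So the mean eigenvalue of $I_d+\alpha T\,I(\hat\pi,0)$ is at least $1+LH^{3/2}/2$.

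Under (11) with $C=1$, this gives
$$\operatorname{tr}I(\hat\pi,0)\ge\frac{LH^{3/2}}{64\alpha}\ge4BHL.$$
Every prefix has $\|\psi\|^2\le H^2$, so we also have
$$\operatorname{tr}I(\hat\pi,0)\le L\big(2BH+H^2\Pr[\text{a long prefix is generated}]\big).$$
An episode of $\hat\pi$ therefore contains a long prefix with probability at least $1/H$. Sampling $O(H)$ episodes decides Gap-3SAT.

**Step 4: Parameters.** Whenever (11) holds, Steps 2 and 3 decide Gap-3SAT in time $2^{c_1n/q}$. The constant $c_1$ depends only on the exponent in the running time of the assumed algorithm.

Under Gap-ETH, fix a prime $q>c_1/\delta$. Then $B$ is a constant. Since $\alpha(H)=o(\sqrt H)$, some constant $H=q^{2j}$ satisfies (11). For large $n$ we have $qH\le n^{1/7}$, and we obtain a contradiction.

Under ETH, choose a prime $q$ between $\log^{c_0+1}n$ and twice that number. Let $H$ be the largest even power of $q$ with $qH\le n^{1/7}$. Then $\log H=\Theta(\log n)$ and $B=O(\log^{14(c_0+1)}H)$. With $c=14(c_0+1)+1$, the factor $\alpha(H)=\sqrt H/\log^cH$ satisfies (11) for large $n$. The running time is $2^{O(n/\log^{c_0+1}n)}$, which is again a contradiction. ∎
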